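# An Elementary Regret Analysis of Adaptive Online Learning for ARIMA Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the main regret bound of Shao, Radke, Sivrikaya, and Albayrak for online ARIMA prediction, which concerns the squared error on an unbounded domain. One use of Young's inequality reduces each round to the fact that a parabola lies above its tangents. No convex conjugates, Bregman divergences, or auxiliary iterates are needed. Under the two conditions used by the original proof, we obtain the published bound with smaller constants. Without them, the published statement is false, and the same argument supplies two correction terms, neither of which can be deleted. The companion bounds for Lipschitz losses and model selection follow from the same induction.

**Keywords:** ARIMA model; online optimization; polynomial regularizer; regret analysis

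## 1. Introduction

An autoregressive integrated moving average (ARIMA) model can be learned online by fitting a long autoregression to the differenced series. Shao et al. [1] proposed tuning-free algorithms for this task, based on follow the regularized leader (FTRL). Their central result, Theorem 2 of [1], treats the squared error. Its difficulty is that the gradient grows with the model parameter, which is unconstrained. Their algorithm compensates with a quartic regularizer.

Our contribution is a proof that never compares two successive iterates. The algorithm plays a point $w$ satisfying $\theta=(\eta+\lambda\|w\|^2)w$, where $\theta$ accumulates the negative gradients. We apply Young's inequality with this same factor as its weight. All directions then disappear, and a quadratic inequality in the two numbers $\|w\|^2$ and $\|u\|^2$ remains, where $u$ is the comparator. Table 1 lists what this replaces.

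**Table 1.** Ingredients of the two analyses.

| Step | Shao et al. [1] | This Paper |
|---|---|---|
| Accumulating the regret | general FTRL lemma with conjugate potentials | the regret is affine in the comparator |
| A single round | dual Bregman divergence, converted through an auxiliary maximizer | Young's inequality |
| Quartic regularizer | lower bound on its Bregman divergence | tangent to a parabola |
| Unbounded gradient | two separate divergence estimates | one Cauchy–Schwarz inequality |
| Lipschitz losses | duality of strong convexity and smoothness | the case $\lambda=0$ |

The published theorem cannot be proved verbatim. Its proof relies on Lemma A4 of [1], which requires nondecreasing regularizers and drops a linear term in the initial state $\theta_1$. However, the algorithm allows $\theta_1\neq0$, and its quadratic weight $\eta_t$ can decrease. We show that each of these possibilities yields a counterexample.

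Our Theorem 2 covers the unchanged algorithm for every data sequence, initial state, and comparator. If $\theta_1=0$ and $\eta_t$ is nondecreasing, it implies the published inequality. Replacing $\eta_t$ by its running maximum enforces the second condition for all data.

Section 2 discusses earlier work, and Section 3 sets up the problem and states our only lemma. Section 4 presents the bounds, Section 5 gives the counterexamples, and Section 6 concludes. The complete proof of the main theorem consists of Appendix A and the proof of Theorem 2 in Appendix B, together with (1) and (2) below.

## 2. Related Work

Regret minimization for ARMA prediction is due to Anava et al. [2], and Liu et al. [3] extended it to ARIMA models. These papers and [1] pass from autoregressive comparators to models with a moving average part by a separate approximation argument. The three theorems of [1] do not depend on that step, and we do not revisit it.

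The algorithms are forms of dual averaging [4]. The analysis in [1], which is the closest work and the only earlier one of this theorem that we know, combines the framework of Joulani et al. [5] with Lu's polynomial regularizers [6]. Zhou et al. [7] analyze a single rescaled regularizer through the strong FTRL lemma [8]. That route avoids conjugates, but still needs a regret decomposition, a comparison of successive minimizers, and a Bregman inequality for the quartic. Jacobsen and Cutkosky [9] obtain a better dependence on the comparator with a different algorithm, which is given bounds on the growth of the gradients.

Several of our ingredients are borrowed. Evaluating an induction hypothesis at an iterate is the device behind the be-the-leader lemma [10]; see also Section 4.4 of [11], where it is accompanied by a separate stability estimate. Weights that appear only in the analysis resemble the shadow regularizers of [12]. Inequality (1) is standard [13]. The passage from $\eta_t$ to $\eta_{t+1}$ in the proof of Theorem 3 follows [1], and Setting 3 adapts the adversary of [14]. What we add is the reduction to squared norms in Lemma 1, along with the corrected statements and their counterexamples.

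## 3. Preliminary and Learning Model

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and for their Frobenius versions on matrices. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

Let $X_t\in\mathbb R^n$ be an arbitrary time series, including its initial values. Fix a lag $m$ and an order $d$, and let $\nabla X_t=X_t-X_{t-1}$. Put
$$y_t=\nabla^dX_t,\qquad Y_t=\sum_{i=0}^{d-1}\nabla^iX_{t-1}=X_t-y_t,$$
and let $x_t\in\mathbb R^{mn}$ stack $y_{t-1},\dots,y_{t-m}$. A matrix $\gamma\in\mathbb R^{n\times mn}$ predicts $\gamma x_t+Y_t$. For a loss $l$ that is convex in its second argument, a learner playing $\gamma_t$ has regret
$$R_T(\gamma)=\sum_{t=1}^T\big(l(X_t,\gamma_tx_t+Y_t)-l(X_t,\gamma x_t+Y_t)\big).$$

Two observations are used throughout. First, if $C_t=(\sum_{s\le t}c_s^2)^{1/2}$, then $c_t^2=C_t^2-C_{t-1}^2\le2C_t(C_t-C_{t-1})$, so
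$$\sum_{t=1}^T\frac{c_t^2}{2C_t}\le C_T.\tag{1}$$

Second, each algorithm plays some $w_t$, receives some $z_t$, and sets $\theta_{t+1}=\theta_t-z_t$. The function
$$F_t(u)=\langle\theta_1,u\rangle+\sum_{s=1}^t\langle z_s,w_s-u\rangle$$
is affine with gradient $\theta_{t+1}$, and it agrees with $F_{t-1}$ at $w_t$. Hence
$$F_t(u)=F_{t-1}(w_t)+\langle\theta_t-z_t,u-w_t\rangle.\tag{2}$$

The following lemma is proved in Appendix A.

**Lemma 1.** *Let $\eta_t\ge0$ and $0\le\lambda_1\le\dots\le\lambda_T$. Suppose that $\theta_t=A_tw_t$ with $A_t=\eta_t+\lambda_t\|w_t\|^2$. Then, for any numbers $\|\theta_1\|\le\mu_1\le\dots\le\mu_T$ and any $u$,*
$$F_T(u)\le\frac{\lambda_T}{4}\|u\|^4+\frac{\mu_T}{2}\|u\|^2+\frac{\|\theta_1\|}{2}+\sum_{t=1}^T\left(\frac{\|z_t\|^2}{2A_t}+\frac{(\eta_t-\mu_t)^2}{4\lambda_t}\right).$$

When $\eta_t$ is nondecreasing and at least $\|\theta_1\|$, the choice $\mu_t=\eta_t$ removes the last term.

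## 4. Algorithms and Analysis

Algorithms and theorems are numbered as in [1]. The theorems are proved in Appendix B.

### 4.1. Parameter-Free Online Learning Algorithms

#### 4.1.1. Lipschitz Loss

Here $\gamma$ is split into $n\times n$ blocks $\gamma^1,\dots,\gamma^m$, one for each lag.

> **Algorithm 1** (ARIMA-AdaFTRL [1]). Choose $L_1>0$ and $\theta_{1,1},\dots,\theta_{m,1}$. In round $t$, for each $i$, set
> $$G_{i,t}=\max_{1\le s\le t}\|y_{s-i}\|,\qquad \eta_{i,t}=\|\theta_{i,1}\|+\Big(\sum_{s<t}\|z_{i,s}\|^2+L_t^2G_{i,t}^2\Big)^{1/2}.$$
> Play the blocks $\gamma^i_t=\theta_{i,t}/\eta_{i,t}$, and observe a subgradient $g_t$ of $l(X_t,\cdot)$ at the prediction. Set $z_{i,t}=g_ty_{t-i}^\top$, $\theta_{i,t+1}=\theta_{i,t}-z_{i,t}$, and $L_{t+1}=\max\{L_t,\|g_t\|\}$.

Note that $\eta_{i,t}=0$ forces $\theta_{i,t}=0$.

**Theorem 1.** *For every data sequence and every $\gamma$, Algorithm 1 satisfies*
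$$\begin{aligned}R_T(\gamma)\le{}&\sum_{i=1}^m\left(\frac{L_{T+1}\|\gamma^i\|^2}{2}+\frac{L_{T+1}^2}{L_1}\right)\sqrt{\sum_{t=1}^T\|y_{t-i}\|^2}\\&+\sum_{i=1}^m\left(\frac{(L_{T+1}G_{i,T+1}+\|\theta_{i,1}\|)\|\gamma^i\|^2+\|\theta_{i,1}\|}{2}-\langle\theta_{i,1},\gamma^i\rangle\right).\end{aligned}$$

The published bound has an additional $L_{T+1}$ in the first bracket and omits the inner products. It therefore follows for zero initialization. For general initialization it is false (Setting 2).

#### 4.1.2. Squared Errors

Let $l(X,\tilde X)=\frac12\|X-\tilde X\|^2$, and define
$$\lambda_t=\sqrt{\sum_{s=1}^t\|x_s\|^4},\qquad B_t=\sqrt{\sum_{s=1}^t\|y_s\|^2\|x_s\|^2}.$$

> **Algorithm 2** (ARIMA-AdaFTRL-Poly [1]). Choose $G_0>0$ and $\theta_1$. In round $t$, set
> $$G_t=\max\{G_0,\|y_{1-m}\|,\dots,\|y_{t-1}\|\},\qquad\eta_t=\|\theta_1\|+\sqrt{B_{t-1}^2+G_t^2\|x_t\|^2}.$$
> Play $\gamma_t=0$ if $\theta_t=0$. Otherwise play $\gamma_t=c\,\theta_t/\|\theta_t\|$, where $c\ge0$ solves $\lambda_tc^3+\eta_tc=\|\theta_t\|$. Set $z_t=(\gamma_tx_t-y_t)x_t^\top$ and $\theta_{t+1}=\theta_t-z_t$.

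The cubic is solvable, since $\lambda_t=\eta_t=0$ forces $\theta_t=0$. We measure the failure of $\eta_t$ to be nondecreasing by
$$E_T=\sum_{t=1}^T\frac{(\eta_t-\min_{t\le s\le T}\eta_s)^2}{4\lambda_t}.$$
This quantity depends only on the data and $G_0$.

**Theorem 2.** *For every data sequence and every $\gamma$, Algorithm 2 satisfies*
$$R_T(\gamma)\le U_T(\gamma)-\langle\theta_1,\gamma\rangle+E_T,$$
*where*
$$U_T(\gamma)=\frac{(\sqrt m\,G_{T+1}^2+\|\theta_1\|)\|\gamma\|^2+\|\theta_1\|}{2}+\left(1+\frac{\|\gamma\|^4}{4}\right)\lambda_T+\left(\frac{G_{T+1}}{G_0}+\frac{\|\gamma\|^2}{2}\right)B_T.$$
*If $\eta_t$ is nondecreasing, or if the algorithm uses $\max_{s\le t}\eta_s$ in place of $\eta_t$, the bound holds without $E_T$.*

The bound stated in [1] is $U_T(\gamma)+B_T+\|\theta_1\|/2$. Thus, with $\theta_1=0$ and the running maximum, it holds for all data and all comparators, with $B_T$ to spare. The unchanged algorithm also retains sublinear regret.

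**Corollary 1.** *For every fixed bounded sequence $\{y_t\}$ and fixed $G_0$, $\theta_1$, and $\gamma$, Algorithm 2 satisfies $R_T(\gamma)\le\mathcal O(\sqrt{T\log T})$.*

**Proof.** Clearly $U_T(\gamma)=\mathcal O(\sqrt T)$. Let $\tau$ be the first index with $x_\tau\ne0$; the regret is zero before that round. For $s\ge t$ we have $\eta_s\ge\|\theta_1\|+B_{t-1}\ge\eta_t-G_t\|x_t\|$. The Cauchy–Schwarz inequality gives
$$E_T\le\frac{G_T^2}{4}\sum_{t=\tau}^T\frac{\|x_t\|^2}{\lambda_t}\le\frac{G_T^2}{4}\sqrt{T\Big(1+2\log\frac{\lambda_T}{\lambda_\tau}\Big)},$$
because $\|x_t\|^4/\lambda_t^2=1-\lambda_{t-1}^2/\lambda_t^2\le2\log(\lambda_t/\lambda_{t-1})$ for $t>\tau$. □

### 4.2. Online Model Selection

A master algorithm combines the predictions $\tilde X_t^1,\dots,\tilde X_t^K$ of $K\ge2$ learners. Write $\kappa=\sqrt{2\log K}$.

> **Algorithm 3** (ARIMA-AO-Hedge [1]). Start with $\theta_1=0\in\mathbb R^K$. In round $t$, set
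> $$h_{i,t}=l(Y_t,\tilde X_t^i),\qquad\eta_t=\frac1\kappa\Big(\sum_{s<t}\|h_s-z_s\|_\infty^2\Big)^{1/2}.$$
> Let $w_t$ be the probability vector proportional to $\exp((\theta_t-h_t)/\eta_t)$. If $\eta_t=0$, put all weight on a largest coordinate of $\theta_t-h_t$. Predict $\sum_iw_{i,t}\tilde X_t^i$, then set $z_{i,t}=l(X_t,\tilde X_t^i)$ and $\theta_{t+1}=\theta_t-z_t$.

For $\eta_t=0$ we use the FTRL rule analyzed in [1]; the pseudocode there prints a largest coordinate of $h_t$ instead.

**Theorem 3.** *If $l$ is also $L$-Lipschitz in its first argument, the cumulative loss of Algorithm 3 exceeds that of any of the $K$ learners by at most*
$$\left(\frac{3\kappa}{2}+\frac2\kappa\right)L\sqrt{\sum_{t=1}^T\|y_t\|^2}.$$

The published coefficient is $\kappa+4/\kappa$. Ours is smaller for $K\le7$ and larger for $K\ge8$. The published one is false for every even $K\ge56$ (Setting 3). We do not decide it for the remaining $K$.

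## 5. Counterexamples and Results

### 5.1. Settings

In each setting, $d=0$ and $N$ is a large integer.

**Setting 1: Oscillating Weights.** Run Algorithm 2 with $n=m=1$, $\theta_1=0$, $G_0=N$, and $T=3N$. The data $y_0,y_1,\dots$ repeat $3,3,-1$, and the comparator is $\gamma=0$.

**Setting 2: Nonzero Initial State.** Run Algorithm 1 or 2 on the squared error with $n=2$, $m=1$, $L_1=G_0=1$, and $T=3\lfloor N\log2\rfloor$. The data $y_0,y_1,\dots$ repeat $e_1,-3e_2,0$. With $P=e_2e_1^\top$, the initial state is $NP$ and the comparator is $-P$.

**Setting 3: Many Learners.** Run Algorithm 3 with a fixed even $K$, $l(X,\tilde X)=|X-\tilde X|$, and $X_t=1$. For $2N$ rounds, the first half of the learners predict $(-1)^{t+1}$ and the others predict $(-1)^t$. For $M=\lfloor N^{2/3}\rfloor$ further rounds, learner 1 predicts $1$ and all others predict $-1$. The comparator is learner 1.

### 5.2. Results

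The estimates in Table 2 are proved in Appendix C.

**Table 2.** Actual regret and the bounds stated in [1].

| Setting | Regret Is at Least | Published Bound |
|---|---|---|
| 1 | $\frac{18}{49}N-\mathcal O(\sqrt N)$ | $\mathcal O(\sqrt N)$ |
| 2, Algorithm 1 | $(3-2\log2)N-\mathcal O(\sqrt N)$ | $N+\mathcal O(\sqrt N)$ |
| 2, Algorithm 2 | $(3-2\log2)N-\mathcal O(\sqrt N)$ | $\frac32N+\mathcal O(\sqrt N)$ |
| 3 | $(\frac32\kappa-o(1))\sqrt T$ | $(\kappa+4/\kappa)\sqrt T$ |

Setting 1 shows that $E_T$ cannot be deleted from Theorem 2. Dividing the data and $G_0$ by $N$ preserves the iterates and divides both columns by $N^2$, so the default $G_0=1$ is also affected. Since $3-2\log2>1.6$, Setting 2 shows that the inner products cannot be deleted either. Setting 3 contradicts the published coefficient when $\log K>4$.

## 6. Conclusions

The squared-error guarantee of [1] follows from one induction whose step is an inequality between real quadratics. The same step measures the cost of decreasing weights and contains the Lipschitz case. We have shown that some correction for decreasing weights is necessary, but not that $E_T$ is the smallest possible one.

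## Appendix A

**Proof of Lemma 1.** Set $\lambda_0=0$, $\mu_0=\|\theta_1\|$, and
$$q_t(r)=\frac{\lambda_t}{4}r^2+\frac{\mu_t}{2}r,\qquad D_t=\frac{\|\theta_1\|}{2}+\sum_{j=1}^t\left(\frac{\|z_j\|^2}{2A_j}+\frac{(\eta_j-\mu_j)^2}{4\lambda_j}\right).$$
We show by induction that $F_t(u)\le q_t(\|u\|^2)+D_t$ for all $u$. For $t=0$, this follows from $\|u\|\le(1+\|u\|^2)/2$.

For $t\ge1$, write $r=\|w_t\|^2$ and $s=\|u\|^2$. The induction hypothesis and $q_{t-1}(r)\le q_t(r)$ give
$$F_{t-1}(w_t)\le q_t(r)+D_{t-1}.$$
Since $\theta_t=A_tw_t$, Young's inequality gives
$$\langle\theta_t-z_t,u-w_t\rangle\le A_t\langle w_t,u-w_t\rangle+\frac{A_t}{2}\|u-w_t\|^2+\frac{\|z_t\|^2}{2A_t}=\frac{A_t}{2}(s-r)+\frac{\|z_t\|^2}{2A_t}.$$
Since $A_t=\eta_t+\lambda_tr$, expanding the parabola $q_t$ at $r$ gives
$$q_t(r)+\frac{A_t}{2}(s-r)=q_t(s)+\frac{\eta_t-\mu_t}{2}(s-r)-\frac{\lambda_t}{4}(s-r)^2\le q_t(s)+\frac{(\eta_t-\mu_t)^2}{4\lambda_t}.$$
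Substituting these three inequalities into (2) yields $F_t(u)\le q_t(s)+D_t$. □

## Appendix B

**Proof of Theorem 1.** By convexity, $R_T(\gamma)\le\sum_i\sum_t\langle z_{i,t},\gamma^i_t-\gamma^i\rangle$. Fix $i$, and put $S_t=(\sum_{s\le t}\|z_{i,s}\|^2)^{1/2}$ and $\rho=L_{T+1}/L_1\ge1$. From $\|z_{i,t}\|\le\rho L_tG_{i,t}$ we get $S_t\le\rho\eta_{i,t}$. The weights $\eta_{i,t}$ are nondecreasing, so Lemma 1 with $\lambda_t=0$ and $\mu_t=\eta_{i,t}$, followed by (1), gives
$$\langle\theta_{i,1},\gamma^i\rangle+\sum_{t=1}^T\langle z_{i,t},\gamma^i_t-\gamma^i\rangle\le\frac{\eta_{i,T}}{2}\|\gamma^i\|^2+\frac{\|\theta_{i,1}\|}{2}+\rho S_T.$$
Insert $\eta_{i,T}\le\|\theta_{i,1}\|+S_T+L_{T+1}G_{i,T+1}$ and $S_T\le L_{T+1}(\sum_t\|y_{t-i}\|^2)^{1/2}$, and sum over $i$. □

**Proof of Theorem 2.** Put $\rho=G_{T+1}/G_0\ge1$. For $t\le T$ we have $\|y_t\|\le\rho G_t$ and $\|x_t\|\le\sqrt m\,G_t$, so
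$$\max\{\|\theta_1\|,B_t/\rho\}\le\eta_t\le\|\theta_1\|+B_T+\sqrt m\,G_{T+1}^2.\tag{A1}$$
The update says that $\theta_t=A_t\gamma_t$ with $A_t=\eta_t+\lambda_t\|\gamma_t\|^2$. If $x_t=0$, then $z_t=0$. Otherwise $\lambda_t,\eta_t>0$, and the Cauchy–Schwarz inequality gives
$$\frac{\|z_t\|^2}{A_t}\le\frac{(\|x_t\|^2\|\gamma_t\|+\|y_t\|\|x_t\|)^2}{\lambda_t\|\gamma_t\|^2+\eta_t}\le\frac{\|x_t\|^4}{\lambda_t}+\frac{\|y_t\|^2\|x_t\|^2}{\eta_t}.$$
By (1) and (A1), it follows that $\sum_t\|z_t\|^2/(2A_t)\le\lambda_T+\rho B_T$. Convexity of the loss and Lemma 1 with $\mu_t=\min_{t\le s\le T}\eta_s$ now give
$$R_T(\gamma)+\langle\theta_1,\gamma\rangle\le F_T(\gamma)\le\frac{\lambda_T}{4}\|\gamma\|^4+\frac{\eta_T}{2}\|\gamma\|^2+\frac{\|\theta_1\|}{2}+\lambda_T+\rho B_T+E_T.$$
By the upper bound in (A1), the right side is at most $U_T(\gamma)+E_T$.

For nondecreasing weights, $E_T=0$. The running maximum is nondecreasing and also satisfies (A1), so the same proof covers it. □

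**Proof of Theorem 3.** We use Pinsker's inequality [15]: probability vectors satisfy $\sum_iu_i\log(u_i/w_i)\ge\frac12\|u-w\|_1^2$. Put $r_t=\|h_t-z_t\|_\infty\le L\|y_t\|$ and $\psi(u)=2+\log K+\sum_iu_i\log u_i\ge2$. We claim that every probability vector $u$ satisfies
$$F_t(u)\le\eta_{t+1}\psi(u)+\sum_{s=1}^t\frac{r_s^2}{2\eta_{s+1}}.$$
Both sides vanish for $t=0$. For $t\ge1$, let $v=\|u-w_t\|_1\le2$. Then
$$\eta_t\psi(w_t)+\langle\theta_t-h_t,u-w_t\rangle\le\eta_t\Big(\psi(u)-\frac{v^2}{2}\Big)\le\eta_{t+1}\Big(\psi(u)-\frac{v^2}{2}\Big).$$
For $\eta_t>0$, the first inequality is Pinsker's, because $\theta_t-h_t$ and $\eta_t\log w_t$ differ by a constant vector. For $\eta_t=0$, it holds by the choice of $w_t$. Adding
$$\langle h_t-z_t,u-w_t\rangle\le r_tv\le\frac{\eta_{t+1}v^2}{2}+\frac{r_t^2}{2\eta_{t+1}}$$
and using (2) completes the induction.

By Jensen's inequality, the regret against learner $k$ is at most $F_T(e_k)$. We have $\psi(e_k)=2+\kappa^2/2$, so (1) bounds this by $(2/\kappa+\kappa/2+\kappa)(\sum_tr_t^2)^{1/2}$. □

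## Appendix C

This appendix verifies Table 2 and is not used in the proofs above. All error terms are uniform over $t\le T$.

**Setting 1.** The pairs $(x_t,y_t)$ cycle through $(3,3)$, $(3,-1)$, $(-1,3)$. Let $N\ge7$ and write $\theta_t=Np_t$. Then
$$p_{t+1}=(1-x_t^2/A_t)p_t+x_ty_t/N.$$
Since $A_t\ge N|x_t|$, the first factor lies in $[0,1]$, and $|\gamma_t|\le|p_t|\le27$. As $B_T$ and $\lambda_T$ are $\mathcal O(\sqrt N)$, we get $A_t=N|x_t|+\mathcal O(\sqrt N)$. The prediction is therefore $p_t\operatorname{sgn}(x_t)+\mathcal O(N^{-1/2})$.

Over one period, $|x_t|$, $x_ty_t$, and $\operatorname{sgn}(x_t)y_t$ sum to $7$, $3$, and $-1$, respectively. A period starting at $p$ thus ends at $(1-7/N)p+3/N+\mathcal O(N^{-3/2})$ and contributes regret $\frac32p^2+p+\mathcal O(N^{-1/2})$. After $j$ periods,
$$p=\tfrac37\big(1-(1-7/N)^j\big)+\mathcal O(N^{-1/2}).$$
Summing over $0\le j<N$ gives $R_T(0)\ge\frac37(N-\frac N7)-\mathcal O(\sqrt N)$. The published bound is $\lambda_T+2B_T=\mathcal O(\sqrt N)$.

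**Setting 2.** For Algorithm 1, write $A_t=\eta_{1,t}$. In both algorithms, the state has the form $Np_tP$ by induction, and rounds with $x_t\ne e_1$ change neither the state nor the regret. A round with $x_t=e_1$ maps $p$ to $(1-1/A_t)p-3/N$. Since $A_t\ge N$, we have $\|\gamma_t\|\le|p_t|\le4$, and hence $A_t=N+\mathcal O(\sqrt N)$.

Each period therefore maps $p+3$ to $(1-1/N)(p+3)+\mathcal O(N^{-3/2})$. After $j$ periods, $p+3=4e^{-j/N}+\mathcal O(N^{-1/2})$. The next period contributes regret $\frac12(p+3)^2-2+\mathcal O(N^{-1/2})$, so
$$R_T(-P)=N\int_0^{\log2}(8e^{-2s}-2)\,ds+\mathcal O(\sqrt N)=(3-2\log2)N+\mathcal O(\sqrt N).$$
The published bounds follow from $\|NP\|=N$ and $\|P\|=1$. The proof of Corollary 1 gives $E_T=o(N)$ here, so that term does not explain the excess. All residuals have norm at most $7$, so Algorithm 1 behaves identically on the Huber loss with threshold $7$, which is Lipschitz.

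**Setting 3.** Here $h_{i,t}=1$, $z_{i,t}\in\{0,2\}$, and $\eta_t=\sqrt{t-1}/\kappa$. The master's loss is $\langle w_t,z_t\rangle$. During the first $2N$ rounds, it loses $1$ in each odd round after the first, and $1+\tanh(1/\eta_t)$ in each even round. Learner 1 loses $2N$ in total. The regret of this phase is at least
$$-1+\sum_{j=1}^N\tanh\frac{\kappa}{\sqrt{2j-1}}=\kappa\sqrt{2N}-\mathcal O(1).$$

In round $2N+1+j$, learner 1 leads every other learner by $2j$, and $\eta_t\ge\eta:=\sqrt{2N}/\kappa$. The regret of that round is at least $f(j)=2(K-1)/(e^{2j/\eta}+K-1)$. Since $f$ is decreasing, the second phase contributes at least
$$\int_0^Mf(s)\,ds=\eta\log\frac{K}{1+(K-1)e^{-2M/\eta}}=\Big(\frac\kappa2-o(1)\Big)\sqrt{2N}.$$
Adding the two phases and using $T\sim2N$ gives the last row of Table 2.
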